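# Asymptotically Optimal Sharing of Idleness in the $GI/GI/N+GI$ Queue

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a $GI/GI/N+GI$ queue in which each server incurs a convex cost on its own recent utilization, an exponentially weighted average of its busy time. For any service time distribution with finite mean and any given throughput, we find a law of recent utilization that is a lower bound, in convex order, for all non-anticipating policies. Thinning the arrivals and routing to the least utilized idle server attains this law as the arrival rate and the number of servers grow large. If service times have a density and mean utilization lies strictly between zero and one, no routing rule that sees only idle times does so. This includes longest-idle-server-first.

## 1. Introduction

Utilization costs are included in queueing control problems to protect servers from overwork. For the $GI/GI/N+GI$ queue, Zhong, Ward and Puha [15], building on the Markovian analysis in [14], charge a convex function of the fraction of servers that are busy. Their asymptotically optimal policy thins the arrivals and then serves without idling. That cost does not register which servers work. It cannot distinguish a system in which everyone works 80% of the time from one in which 80% of the servers never stop. This paper asks who should receive the idleness, and when, if each server is charged for its own recent utilization.

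We measure recent utilization by an average of past busy time with exponential weights of rate $\alpha$. The state then carries a continuous variable for every server, and routing matters even though the servers are identical. The natural rule is *least-utilized-first* (LUF), which gives the next customer to the idle server with the smallest recent utilization. Asymptotic optimality of priority rules of this kind is usually conditional on global stability of a mean-field limit, and that stability can fail [13]. Our proof needs neither a mean-field limit nor a stability assumption.

For each mean utilization $b$, we construct an explicit law $\rho_b$. For every $N$, it is a convex-order lower bound on the long-run law of recent utilization (Theorem 2). Thinning with LUF routing attains $\rho_b$ as $N\to\infty$, and so does resting each server down to a threshold (Theorem 1). Thus one routing rule is asymptotically optimal for all convex costs. These results require only a finite mean service time.

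The usual ways of sharing idleness fall short when $0<b<1$ and the cost is strictly convex. If service times have a density, thinning is asymptotically suboptimal under every routing rule based on idle times alone (Theorem 3). We compute the gap for longest-idle-server-first (LISF) and for the fixed rests suggested in [15]. For non-constant service times with a finite third moment, both leave a utilization variance of order $\alpha$ as $\alpha\downarrow0$, whereas the optimum is of order $\alpha^2$ (Theorem 4). Appendix B shows that, with Poisson arrivals and sufficiently patient customers, thinning can cease to substitute for rest once high utilization slows the servers.

The utilization state and the threshold rule are due to Savla and Frazzoli [9]. They consider one server with deterministic input and state-dependent service times, and they maximize throughput. Their rearrangement of rest periods is a precursor of our Lemma 1. Finite-state single-server analogs are studied in [6, 7]. None of these models has a routing decision. In many-server queues, fair routing balances long-run or cumulative idleness between pools [1, 2], and [12] reorganizes available idleness into breaks. To our knowledge, the convex-order bound and the routing results below are new.

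**Notation.** For a c.d.f. $F$, let $\bar F=1-F$. For a counting process $K$, let $K(s,t]=K(t)-K(s)$, with $K=0$ before time zero. Finite measures on $[0,1]$ carry the weak topology, $\langle f,\rho\rangle=\int f\,d\rho$, and $\delta_x$ is the unit mass at $x$. We write $\rho\le_{cx}\rho'$ if $\langle f,\rho\rangle\le\langle f,\rho'\rangle$ for all continuous convex $f$.

## 2. The Model and Admissible Policy Class

**The Model.** The $N$-server queue starts empty. Its arrival process is $E^N(t)=E(\lambda^Nt)$, where $E$ is a stationary rate-one renewal process with positive inter-arrival times, and $\lambda^N/N\to\lambda\in(0,\infty)$. Patience times are positive and i.i.d., with finite mean $1/\theta$ and a c.d.f. satisfying $G^r(x)>0$ for $x>0$.

The $j$th customer to enter service is called job $j$ and has service time $S_j$. The $S_j$ are i.i.d. copies of a positive variable $S$ with c.d.f. $G^s$ and finite mean $1/\mu$. Arrivals, patience times and service times are independent. Service is first-come, first-served and non-preemptive.

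Let $Z_i(t)$ indicate that server $i$ is busy at time $t$. Fix $\alpha>0$. The *recent utilization* of server $i$ is
$$
U_i(t)=\int_0^t\alpha e^{-\alpha(t-s)}Z_i(s)\,ds,\qquad\text{so that}\qquad U_i'=\alpha(Z_i-U_i). \tag{1}
$$
Starting from level $x$, an idle period of length $s$ leads to $xe^{-\alpha s}$. A busy period of length $s$ leads to
$$
\phi(x,s)=1-(1-x)e^{-\alpha s}.
$$

**The Admissible Policy Class.** A policy decides which arrivals to admit, when to start the head-of-the-line customer, and which idle server to use. It is *admissible* if its decisions depend only on the past and on independent randomization.

Let $\tau_j$ be the start time of job $j$, let $X_j$ be the recent utilization of its server at that time, and let $K^N$ count the starts. Let $\mathcal F_j$ be generated by the arrivals, the patience times, the randomization and $S_1,\dots,S_j$. Under an admissible policy, $(\tau_j,X_j)$ is $\mathcal F_{j-1}$-measurable, and hence independent of $S_j$.

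## 3. The Control Problem

Each customer who is rejected or abandons costs $a>0$. Let $L^N(T)$ count these customers up to time $T$. Let $g:[0,1]\to[0,\infty)$ be continuous, non-decreasing and convex. We seek to minimize
$$
\mathcal C^N(\pi)=\limsup_{T\to\infty}\frac1{NT}\,\mathbb E\Big[aL^N(T)+\sum_{i=1}^N\int_0^Tg(U_i(t))\,dt\Big].
$$

Two measures on $[0,1]$ describe utilization at a typical time and at a typical start:
$$
\rho^N_T=\frac1{NT}\sum_{i=1}^N\int_0^T\mathbb P(U_i(t)\in\cdot\,)\,dt,\qquad
\sigma^N_T=\frac1{N\mu T}\sum_{j\ge1}\mathbb P(\tau_j\le T,\ X_j\in\cdot\,).
$$
The first is a probability measure, and the second has mass at most $\lambda^N/(N\mu)$. These pairs therefore lie in a compact set.

**Definition 1 (Profiles).** A *profile* of a policy is a limit point $(\rho,\sigma)$ of $(\rho_T^N,\sigma_T^N)$ as $T\to\infty$. A *limiting profile* of a sequence of policies is a limit point of their profiles as $N\to\infty$.

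The expected queue length never exceeds $\lambda^N/\theta$. Hence
$$
\mathcal C^N(\pi)=\max_{\text{profiles }(\rho,\sigma)}\ a\big(\lambda^N/N-\mu\langle1,\sigma\rangle\big)+\langle g,\rho\rangle. \tag{2}
$$

## 4. The Fluid Control Problem

Consider a server that starts a job of length $s$ at level $x>0$ and then rests until it is back at $x$. This cycle lasts
$$
C(x,s)=s+\frac1\alpha\log\frac{\phi(x,s)}x=\int_0^s\frac{du}{\phi(x,u)}.
$$
Let $S_e$ have the excess density $\mu\bar G^s$, and put
$$
Y_x=\phi(x,S_e),\qquad m(x)=\mathbb E[1/Y_x].
$$
Then $\mathbb E\,C(x,S)=m(x)/\mu$. The function $m$ is continuous and strictly decreasing on $(0,1]$, with $m(1)=1$. Also $m(0+)=m(0)=\infty$, because $Y_0\le\alpha S_e$ and $\mathbb E[1/S_e]=\infty$.

For $b\in(0,1]$, define $x_b$ and $\rho_b$ by
$$
m(x_b)=\frac1b,\qquad \rho_b(du)=\frac bu\,\mathbb P(Y_{x_b}\in du), \tag{3}
$$
and set $\rho_0=\delta_0$. Each $\rho_b$ is a probability measure with mean $b$. Let $\hat g(b)=\langle g,\rho_b\rangle$.

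**Definition 2 (The Fluid Control Problem).**
$$
V=\min_{0\le b\le\min\{1,\lambda/\mu\}}\ a(\lambda-b\mu)+\hat g(b). \tag{4}
$$

By Lemma 2 in Section 7, $\hat g$ is continuous and convex, so a minimizer $b_*$ exists. If $b_*=0$, rejecting everyone attains $V$ in the limit, and we set that case aside. Problem (4) is the fluid problem of [15] with $\hat g$ as the utilization cost. It now depends on the service time distribution beyond its mean.

**Example 1.** Let $S$ be exponential and $\alpha=\mu$. Then $Y_x$ is uniform on $(x,1)$ and $b=(1-x_b)/\log(1/x_b)$. The law $\rho_b$ has density proportional to $1/u$ on $(x_b,1)$. For $g(u)=u^2$, we get $\hat g(b)=b(1+x_b)/2$.

## 5. The Proposed Policies

Fix $0<b\le\min\{1,\lambda/\mu\}$. The *$b$-thinned queue* admits each arrival independently with probability $b\mu/\lambda$ and never leaves a server idle while a customer waits. This is the policy of [15], which does not specify the routing.

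**Definition 3 (The Proposed Policies).**

(i) The policy $\pi^N_b$ operates the $b$-thinned queue and gives each job to an idle server with the smallest $U_i$.

(ii) The policy $\hat\pi^N_b$ admits everyone. It regards an idle server as available when $U_i\le x_b$, and it starts a waiting customer on an available server whenever there is one.

Under $\hat\pi_b^N$, a job of length $s$ that starts at level $x_b$ earns the rest
$$
r_b(s)=\alpha^{-1}\log\big(\phi(x_b,s)/x_b\big),\qquad\text{with mean}\qquad \bar r_b=\mathbb E\,r_b(S)=\frac{1-b}{b\mu}.
$$
The policy $\tilde\pi^N_b$ suggested in [15] also admits everyone, but imposes the same rest $\bar r_b$ after every job. The policy $\pi^N_b$ imposes no rest and does not use $x_b$.

## 6. Asymptotic Optimality

**Theorem 1 (Convergence under the Proposed Policies).** *Let $0<b\le\min\{1,\lambda/\mu\}$. The only limiting profile of $\{\pi_b^N\}$, and of $\{\hat\pi_b^N\}$, is $(\rho_b,b\delta_{x_b})$. In particular,*
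$$
\lim_{N\to\infty}\mathcal C^N(\pi^N_{b_*})=\lim_{N\to\infty}\mathcal C^N(\hat\pi^N_{b_*})=V.
$$
*If arrivals are Poisson and $\lambda^N=\lambda N$, then $\mathcal C^N(\hat\pi^N_{b_*})\le V+a\mu/\sqrt N$ for every $N$.*

**Theorem 2 (Convex-Order Lower Bound).** *Let $(\rho,\sigma)$ be a profile of an admissible policy, or a limiting profile of a sequence of such policies. Let $b=\langle1,\sigma\rangle$. Then*
$$
\rho_b\le_{cx}\rho .
$$
*If $g$ is strictly convex and $b>0$, then $\langle g,\rho\rangle=\hat g(b)$ if and only if $\sigma=b\delta_{x_b}$. Every sequence of admissible policies satisfies $\liminf_N\mathcal C^N\ge V$, and $\mathcal C^N\ge V$ whenever $\lambda^N=\lambda N$.*

Together, these theorems show that both proposed policies are asymptotically optimal. They also show that LUF finds the threshold by itself: nearly every job starts near $x_b$.

An *idle-time rule* routes using only independent randomization and the past arrival, start and completion epochs. It identifies an idle server solely by the epoch at which that server became idle. Examples are LISF, shortest-idle-server-first and uniformly random routing.

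**Theorem 3 (Idle Times Are Not Enough).** *Let $0<b<1$ and $b\le\lambda/\mu$, and suppose that $G^s$ has a density. In the $b$-thinned queue under any sequence of idle-time rules, no limiting profile has $\rho=\rho_b$. If $g$ is strictly convex, then $\liminf_N\mathcal C^N>V$.*

**Theorem 4 (The Cost of Equal Rests).** *Let $0<b<1$ and $b\le\lambda/\mu$. The policies $\tilde\pi_b^N$ and the $b$-thinned queue under LISF have the same unique limiting profile $(\tilde\rho_b,\tilde\sigma_b)$. The measure $\tilde\sigma_b/b$ is the unique law on $[0,1]$ that solves*
$$
X\overset d=e^{-\alpha\bar r_b}\,\phi(X,S),\qquad X\text{ independent of }S. \tag{5}
$$
*If $S$ is not constant, then $\langle g,\tilde\rho_b\rangle>\hat g(b)$ for every strictly convex $g$. If in addition $\mathbb ES^3<\infty$, then as $\alpha\downarrow0$,*
$$
\operatorname{Var}(\tilde\rho_b)\sim\tfrac12\,\alpha\, b\mu(1-b)^2\operatorname{Var}(S),\qquad
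\operatorname{Var}(\rho_b)\sim\alpha^2(1-b)^2\operatorname{Var}(S_e).
$$

The lower bound comes from a conservation law, which expresses every attainable $\rho$ as a mixture of the laws in (3). For LUF, we show that if starts above a level $x'>x_b$ are rare, then so are starts above a slightly lower level. This brings the starting levels down to $x_b$, and the conservation law prevents them from being lower.

## 7. Preliminary Results

The lemmas in this section are proved in Appendix A.

**The Law of Recent Utilization.** The first lemma is an instance of rate conservation; see [8] for the general method.

**Lemma 1.** *Every profile and every limiting profile satisfies*
$$
u\,\rho(du)=\int\mathbb P(Y_x\in du)\,\sigma(dx). \tag{6}
$$
*Consequently, $\sigma$ determines $\rho$, and $\langle m,\sigma\rangle\le1$. The mean of $\rho$ and the corresponding long-run fraction of busy servers both equal $b=\langle1,\sigma\rangle$. Moreover,*
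$$
\rho=\int\rho_\beta\,M(d\beta),
$$
*where $M$ is a probability measure on $[0,1]$ with mean $b$. Its restriction to $(0,1]$ is the image of $m(x)\sigma(dx)$ under $x\mapsto1/m(x)$.*

**Lemma 2.** *For every continuous convex $g$, the function $\hat g$ is continuous and convex on $[0,1]$. It is strictly convex if $g$ is.*

**Steady Streams of Jobs.** For a sequence of processes $\xi^N$, define the seminorm
$$
\|\xi^N\|=\limsup_{N\to\infty}\limsup_{T\to\infty}\frac1T\int_0^T\mathbb E|\xi^N(t)|\,dt .
$$
Counting processes $K^N$ are *steady at rate $k$* if $\mathbb EK^N(T)\le\Lambda NT$ for some constant $\Lambda$, and
$$
\|K^N(\cdot,\cdot+s]/N-ks\|=0\qquad\text{for every }s>0.
$$
A random set $\mathcal J=\mathcal J^N$ of jobs is *negligible* if
$$
\limsup_{N\to\infty}\limsup_{T\to\infty}\frac1{NT}\,\mathbb E\,\#\{j\in\mathcal J:\tau_j\le T\}=0.
$$
In the next two lemmas, $c$ is a positive Borel function with $\mathbb Ec(S)<\infty$.

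**Lemma 3.** *Let $\tau_1\le\tau_2\le\cdots$, with $\tau_j$ measurable with respect to $\mathcal F_{j-1}$. Suppose that their counting processes $K^N$ are steady at rate $k$.*

*(i) The process $H^N(t)=\#\{j:\tau_j\le t<\tau_j+c(S_j)\}$ satisfies $\|H^N/N-k\,\mathbb Ec(S)\|=0$.*

*(ii) Let $\delta>0$, and let $\Gamma^N(t)$ be events with $\|1_{\Gamma^N}\|=0$. A set of jobs is negligible if $\Gamma^N(t)$ occurs whenever one of its members starts in $(t,t+\delta]$.*

*(iii) Suppose that $k\,\mathbb Ec(S)<1$. Let $\mathcal J$ be negligible, let $d\ge0$, and put $c_l=c(S_l)+d\,1_{\{l\in\mathcal J\}}$. Call $j$ crowded if at least $N$ indices $l<j$ satisfy $\tau_l+c_l>\tau_j$. Then the crowded jobs are negligible.*

The next lemma is a sample-path comparison of a familiar type; compare [3].

**Lemma 4.** *Let arrivals be admitted independently with probability $p$. Suppose that the policy designates some idle servers as available, subject to the following conditions.*

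*(a) A server that has not yet worked is available. A server whose latest job is $l$ is available from time $\tau_l+c(S_l)$ on, if not earlier.*

*(b) No customer waits while a server is available.*

*Consider an $N$-server loss system that is fed by a sub-stream of the admitted arrivals and holds its $j$th accepted customer for time $c(S_j)$. Then $K^N$ is pathwise at least the number of customers that this system accepts. Moreover,*
$$
\liminf_{N\to\infty}\liminf_{T\to\infty}\frac{\mathbb EK^N(T)}{NT}\ge\min\Big\{p\lambda,\frac1{\mathbb Ec(S)}\Big\}.
$$

**Lemma 5.** *In the $b$-thinned queue, under any admissible routing, the starts are steady at rate $b\mu$. Every limiting profile has $\langle1,\sigma\rangle=b$.*

**Remark 1.** Let $B^N=\sum_iZ_i$. Lemmas 3(i) and 5 give $\|B^N/N-b\|=0$ in the $b$-thinned queue. The aggregate cost $g_U(B^N/N)$ of [15] can therefore be added to ours. By Jensen's inequality, thinning with LUF remains asymptotically optimal, with $\hat g+g_U$ replacing $\hat g$ in (4). For a system started empty, this does not need the monotone service hazard rate that [15] assumes when $b_*=1$.

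## 8. Proofs of Main Results (Theorems 1–4)

*Proof of Theorem 1.* It suffices to show that every limiting profile satisfies
$$
\langle1,\sigma\rangle\ge b\qquad\text{and}\qquad\sigma((x_b,1])=0. \tag{7}
$$
Indeed, Lemma 1 then gives $1\ge\langle m,\sigma\rangle\ge\langle1,\sigma\rangle/b\ge1$. Since $m$ is strictly decreasing, this forces $\sigma=b\delta_{x_b}$, and hence $\rho=\rho_b$. Convergence of the costs follows from (2).

Under $\hat\pi_b^N$, every $X_j$ is at most $x_b$. Lemma 4 applies with $p=1$ and $c(s)=C(x_b,s)$, for which $\mathbb Ec(S)=1/(b\mu)$. This gives (7).

Under $\pi_b^N$, Lemma 5 gives the first part of (7). For the second part, call $x\in(0,1]$ *safe* if $\{j:X_j>x\}$ is negligible. The level $1$ is safe, as is every level above a safe one. We claim that if $x'$ is safe, $0<x<x'$, and
$$
b\,m(x')+\frac{b\mu}\alpha\log\frac{x'}x<1, \tag{8}
$$
then $x$ is safe.

To prove the claim, apply Lemma 3(iii) with
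$$
c(s)=s+\frac1\alpha\log\frac{\phi(x',s)}x,\qquad \mathcal J=\{l:X_l>x'\},\qquad d=\frac1\alpha\log\frac1x .
$$
The left side of (8) equals $b\mu\,\mathbb Ec(S)$, so the crowded jobs are negligible.

Suppose that $X_j>x$. By the LUF rule, just before job $j$ is assigned, every server is either busy or has utilization above $x$. Each server therefore has a latest job $l<j$. If that server is busy, then $\tau_j<\tau_l+S_l\le\tau_l+c_l$. If it is idle, then
$$
\tau_j-\tau_l<S_l+\frac1\alpha\log\frac{\phi(X_l,S_l)}x\le c_l .
$$
The last inequality uses $X_l\le x'$ when $l\notin\mathcal J$, and $\phi\le1$ when $l\in\mathcal J$. Thus $j$ is crowded, which proves the claim.

Let $x^\circ$ be the infimum of the safe levels. If $x^\circ>x_b$, then $b\,m(x^\circ)<1$. Hence (8) holds for some safe $x'\ge x^\circ$ and some $x<x^\circ$, a contradiction. Every level above $x_b$ is therefore safe, and the portmanteau theorem gives the second part of (7).

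Finally, let arrivals be Poisson with $\lambda^N=\lambda N$, and consider $\hat\pi^N_b$ with $b=b_*$. Feed the loss system of Lemma 4 with a Poisson sub-stream of rate $b\mu N$, so that its offered load is $N$. Erlang's formula holds for every holding time distribution with finite mean [11]. The long-run fraction lost is thus the mass $\varepsilon_N$ at $N$ of the Poisson$(N)$ law conditioned on $\{0,\dots,N\}$. That law has variance $N(1-\varepsilon_N)-(N\varepsilon_N)^2\ge0$, so $\varepsilon_N\le N^{-1/2}$.

Every profile therefore has $\langle1,\sigma\rangle\ge b(1-N^{-1/2})$. Its measure $M$ is carried by $[0,b]$. The function $\hat g$ is non-decreasing, because it is convex and minimized at zero. Hence $\langle g,\rho\rangle\le\hat g(b)$, and (2) gives the stated bound. ∎

*Proof of Theorem 2.* For any continuous convex $g$, Lemmas 1 and 2 and Jensen's inequality give
$$
\langle g,\rho\rangle=\int\hat g(\beta)\,M(d\beta)\ge\hat g(b)=\langle g,\rho_b\rangle .
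$$
If $g$ is strictly convex, equality holds exactly when $M=\delta_b$. For $b>0$, this means $\sigma=b\delta_{x_b}$. A profile has $b\le\min\{1,\lambda^N/(N\mu)\}$, so the cost bounds follow from (2) and the continuity of $\hat g$. ∎

*Proof of Theorem 3.* By Theorem 2, Lemma 5 and compactness, it suffices to exclude a limiting profile with $\sigma=b\delta_{x_b}$. Suppose that there is one. Let $T\to\infty$ and then $N\to\infty$ along sequences that produce it, and put $k=b\mu$. We show that most jobs must be followed by a rest close to $r_b(S_j)$, and then that an idle-time rule cannot arrange this.

Choose a bounded Borel set $\mathcal S\subset(0,\infty)$, of Lebesgue measure $|\mathcal S|>0$, on which the service density is at least some $f_0>0$. Choose $\delta>0$ so small that $\mathbb P(S>5\delta)\ge1/2$ and
$$
|\mathcal S\cap(\mathcal S+\Delta)|\ge|\mathcal S|/2\qquad\text{for }0\le\Delta\le5\delta.
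$$
Since $b<1$, the function $r_b$ is continuous and strictly increasing. There is thus an $\epsilon>0$ such that $r_b(s)-r_b(s')>2\epsilon$ whenever $s,s'\in\mathcal S$ and $s-s'\ge\delta$.

Call job $j$ *irregular* if the idle period that follows it differs from $r_b(S_j)$ by more than $\epsilon$. If $j'$ is the next job of the same server, that period equals $\alpha^{-1}\log(\phi(X_j,S_j)/X_{j'})$. It is within $\epsilon$ of $r_b(S_j)$, uniformly in $S_j$, when $X_j$ and $X_{j'}$ are close enough to $x_b$. At most $N$ jobs started by $T$ lack a successor started by $T$. Hence
$$
\mathbb E\,\#\{j\text{ irregular}:\tau_j\le T\}=o(NT). \tag{9}
$$

Let $n=\lceil3k\delta N\rceil$. If $\tau_j\in(t,t+\delta]$ and
$$
K^N(t,t+2\delta]<n\le K^N(t+\delta,t+5\delta],
$$
then $\tau_{j+n}-\tau_j\in(\delta,5\delta)$. By Lemmas 3(ii) and 5, the jobs for which this difference lies outside $(\delta,5\delta)$ are negligible.

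Let $\Delta_j$ be the value that $\tau_{j+n}-\tau_j$ would take if job $j$ never ended. It does not depend on $S_j$ or $S_{j+n}$. It agrees with the actual difference as soon as $S_j$ exceeds either one. Therefore
$$
\sum_j\mathbb P\big(\tau_j\le T,\ \Delta_j\in(\delta,5\delta)\big)\ge kNT/2-o(NT). \tag{10}
$$

Condition on all primitives except $(S_j,S_{j+n})$, and suppose that $\Delta=\Delta_j\in(\delta,5\delta)$. The set
$$
\mathcal R=\{(s,s'):\ s,\ s-\Delta,\ s',\ s'+\Delta\in\mathcal S\}
$$
has area at least $|\mathcal S|^2/4$. On it, $(S_j,S_{j+n})$ has density at least $f_0^2$.

The map $(s,s')\mapsto(s'+\Delta,s-\Delta)$ is an area-preserving involution of $\mathcal R$. It exchanges the completion epochs of jobs $j$ and $j+n$. It leaves the number of busy servers, and hence the sets of start and completion epochs, unchanged. Completion epochs are almost surely distinct, so an idle-time rule gives the idle period beginning at $\tau_j+s$ the same length in both configurations.

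That period follows a job of length $s$ in the first configuration, and a job of length $s-\Delta$ in the second. So either $j$ is irregular in the first, or $j+n$ is irregular in the second. The conditional probabilities that $j$ is irregular and that $j+n$ is irregular therefore sum to at least $f_0^2|\mathcal S|^2/4$.

Now sum over $j$ using (10). Among the indices with $\tau_j\le T$, at most $n$ have $\tau_{j+n}>T$. The left side of (9) is thus at least a positive multiple of $NT$, a contradiction. ∎

*Proof of Theorem 4.* Write $r=\bar r_b$. Take limits along sequences that produce a limiting profile, and let $b'=\langle1,\sigma\rangle$. Under LISF, $b'=b$ by Lemma 5. Under $\tilde\pi^N_b$, Lemma 4 with $c(s)=s+r$ gives $b'\ge b$.

Let $D_j$ be the idle period that precedes job $j$ on its server. For each $0<r'<r$, the set $\{j:D_j<r'\}$ is negligible. Under $\tilde\pi^N_b$, it contains only the servers' first jobs. Under LISF, if $D_j<r'\le\tau_j$, then every server is busy or has been idle for less than $r'$. Thus $j$ is crowded for $c(s)=s+r'$, and Lemma 3(iii) applies because $b\mu(1/\mu+r')<1$.

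The sum of the $D_j$ over $\tau_j\le T$ is at most the total idle time. Using $|D_j-r|=D_j-r+2(r-D_j)^+$ and Lemma 1, we obtain
$$
0\le\limsup\frac1{NT}\,\mathbb E\sum_{\tau_j\le T}|D_j-r|\le1-b'-b'\mu r=1-\frac{b'}b\le0 .
$$
Hence $b'=b$ and the limit is zero.

Successive jobs $j,j'$ of one server satisfy $X_{j'}=e^{-\alpha D_{j'}}\phi(X_j,S_j)$. Sum a Lipschitz function $f$ of both sides over these pairs, which omits at most $N$ first jobs and $N$ last jobs. In the limit,
$$
\langle f,\sigma\rangle=\int\mathbb Ef\big(e^{-\alpha r}\phi(x,S)\big)\,\sigma(dx).
$$
This is (5). The random map in (5) is a contraction with ratio at most $e^{-\alpha r}$, so its invariant law is unique. Lemma 1 then determines $\tilde\rho_b$. Since $X\le e^{-\alpha r}<1$, the invariant law is degenerate only if $S$ is constant. Theorem 2 gives the strict inequality.

For the variances, put $\gamma=\mathbb Ee^{-\alpha S}$ and $\eta=e^{-\alpha r}$. Then $\mathbb Ee^{-\alpha S_e}=\mu(1-\gamma)/\alpha$, and (5) gives $1-\mathbb EX=(1-\eta)/(1-\gamma\eta)$. By (6),
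$$
\operatorname{Var}(\tilde\rho_b)=b(1-b)-\frac{b\mu}\alpha\Big(\frac1{1-\gamma}+\frac1{1-\eta}-1\Big)^{-1}.
$$
As $\alpha\downarrow0$, the expression in parentheses equals
$$
\frac{\mu}{\alpha(1-b)}+\frac{\mu^2}2\operatorname{Var}(S)+o(1).
$$
This gives the first asymptotic formula.

For the second, $m(x)\to1/x$ for each $x>0$, so $x_b\to b$ by monotonicity. Write $Y=Y_{x_b}$. Then $1/Y\to1/b$ boundedly. Also $(Y-x_b)/\alpha\to(1-b)S_e$, dominated by $S_e$, which is square integrable. By (3),
$$
b-x_b=b\,\mathbb E\Big[\frac{Y-x_b}Y\Big],\qquad \operatorname{Var}(\rho_b)=b\,\mathbb E\Big[\frac{(Y-b)^2}Y\Big].
$$
The first identity gives $(b-x_b)/\alpha\to(1-b)\mathbb ES_e$. Dominated convergence in the second completes the proof. ∎

## Appendix A. Proofs of Lemmas

*Proof of Lemma 1.* Let $f$ be continuous on $[0,1]$. By (1),
$$
\alpha\int_0^Tf(U_i)(Z_i-U_i)\,dt=\int_0^{U_i(T)}f(u)\,du,
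$$
which is bounded in $T$. Hence $U_if(U_i)$ and $Z_if(U_i)$ have the same long-run averages. Next,
$$
\Big|\sum_i\int_0^TZ_if(U_i)\,dt-\sum_{\tau_j\le T}\int_0^{S_j}f(\phi(X_j,s))\,ds\Big|\le N\sup|f|\max_{j\le E^N(T)}S_j .
$$
For every $n$, the expected maximum is at most $n+\lambda^NT\,\mathbb E[S;S>n]$. It is therefore $o(T)$.

Since $S_j$ is independent of $\mathcal F_{j-1}$, the conditional mean of the $j$th integral is $\mu^{-1}\mathbb Ef(Y_x)$ evaluated at $x=X_j$. This function of $x$ is continuous. Dividing by $NT$ and passing to the limit gives (6) for profiles, and then for limiting profiles. Taking $f=1$ identifies the mean and the busy fraction.

Dividing (6) by $u$ shows that $\langle m,\sigma\rangle=\rho((0,1])\le1$. In particular, $\sigma(\{0\})=0$. For $x>0$, definition (3) gives
$$
u^{-1}\mathbb P(Y_x\in du)=m(x)\,\rho_{1/m(x)}(du).
$$
The mixture representation follows, with $M(\{0\})=1-\langle m,\sigma\rangle$. ∎

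*Proof of Lemma 2.* Let $0<x<1$, write $x=\phi(0,z)$, and put $y=\phi(x,S)$. For $f$ continuous on $(0,1]$,
$$
\mathbb Ef(Y_x)=\mu\,\mathbb E\int_z^{z+S}f(\phi(0,s))\,ds .
$$
By dominated convergence, its derivative in $z$ is $\mu\,\mathbb E[f(y)-f(x)]$.

Define $\Psi$ on $(1,\infty)$ by $\Psi(m(x))=\mathbb E[g(Y_x)/Y_x]$, so that $\hat g(b)=b\Psi(1/b)$. The derivative formula gives
$$
\Psi'(m(x))=\frac{\mathbb E[g(x)/x-g(y)/y]}{\mathbb E[1/x-1/y]} .
$$
Let $\ell(u)=g(u)-ug'(u)$, where $g'$ is the right derivative. The function $\ell$ is non-increasing on $(0,1)$, and strictly decreasing if $g$ is strictly convex. Since
$$
\frac{g(x)}x-\frac{g(y)}y=\int_x^y\frac{\ell(u)}{u^2}\,du,
$$
we have $\Psi'(m(x))=\mathbb E\,\ell(W_x)$, where $W_x$ has density proportional to $u^{-2}\mathbb P(y>u)$ on $(x,1)$. For $u\ge x$,
$$
\mathbb P(W_x>u)=\frac{\mathbb E(1/u-1/y)^+}{\mathbb E\big[(1-x)(1-e^{-\alpha S})/(xy)\big]} .
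$$

As $x$ increases, so does $y$. The numerator is therefore non-decreasing in $x$, and the denominator is decreasing. Also $\mathbb P(W_x>u)=1$ for $u\le x$. Thus $W_x$ is stochastically increasing in $x$. These laws are distinct, because the support of $W_x$ begins at $x$.

Since $m$ is decreasing, it follows that $\Psi$ is convex, and strictly so if $g$ is. The same holds for its perspective $b\Psi(1/b)$ on $(0,1)$. Finally, $\rho_b$ is a law on $[0,1]$ with mean $b$. It tends to $\delta_0$ as $b\downarrow0$ and to $\delta_1$ as $b\uparrow1$, which gives continuity at the endpoints. ∎

*Proof of Lemma 3.* (i) Let $F$ be the c.d.f. of $c(S)$, and put
$$
\tilde H^N(t)=\sum_{\tau_j\le t}\bar F(t-\tau_j)=\int K^N(t-s,t]\,F(ds).
$$
The average over $t\in[0,T]$ of $\mathbb EK^N(t-s,t]/N$ is at most $\Lambda s$, which is $F$-integrable. Steadiness and the reverse Fatou lemma give $\|\tilde H^N/N-k\,\mathbb Ec(S)\|=0$.

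For fixed $t$, the difference $H^N(t)-\tilde H^N(t)$ is a sum of $(\mathcal F_j)$-martingale differences. Its second moment is at most $\mathbb E\tilde H^N(t)$, whose time average is at most $\Lambda N\,\mathbb Ec(S)$. The Cauchy–Schwarz inequality gives $\|(H^N-\tilde H^N)/N\|=0$.

(ii) The number of members that start in $(t,t+\delta]$, divided by $N$, is at most
$$
k\delta\,1_{\Gamma^N(t)}+|K^N(t,t+\delta]/N-k\delta| .
$$
This process has seminorm zero. Integration over $t\in[0,T]$ counts each member with $\delta\le\tau_j\le T$ with weight $\delta$, so the set is negligible.

(iii) Choose $\delta>0$ with $k(\delta+\mathbb Ec(S))<1$. Let $J^N(t)$ count the jobs $l\in\mathcal J$ with $\tau_l+c(S_l)\le t<\tau_l+c_l$. Each is counted for a time $d$, so $\|J^N/N\|=0$. If a crowded job starts in $(t,t+\delta]$, then
$$
K^N(t,t+\delta]+H^N(t)+J^N(t)\ge N .
$$
By (i) and Markov's inequality, the indicator of this event has seminorm zero. Now apply (ii). ∎

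*Proof of Lemma 4.* Let $\tau'_1<\tau'_2<\cdots$ be the acceptance times in the loss system. We prove $\tau_j\le\tau_j'$ by induction. Suppose that this holds for all $l<j$, but $\tau_j>\tau'_j$.

The customer who arrives at $\tau'_j$ is not among the first $j-1$ jobs, so that customer waits. By (a) and (b), $N$ indices $l<j$ satisfy $\tau_l+c(S_l)>\tau_j'$. These indices also satisfy $\tau'_l+c(S_l)>\tau'_j$. The loss system is then full at $\tau_j'$, a contradiction.

Next fix $0<k<\min\{p\lambda,1/\mathbb Ec(S)\}$. Form the sub-stream by retaining admitted arrivals independently with probability $k/(p\lambda)$. It is steady at rate $k$, by stationarity and the $L^1$ law of large numbers for renewal processes.

The law of the loss system is unchanged if i.i.d. holding times are attached to all its arrivals, whether accepted or not. In that representation, every lost arrival is crowded in the sense of Lemma 3(iii), applied to the arrival times with $\mathcal J$ empty. Losses are therefore negligible, and the acceptance rate per server tends to $k$. Letting $k$ increase to its upper bound completes the proof. ∎

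*Proof of Lemma 5.* Let $A^N$ count admissions, let $R^N$ count abandonments, and let $Q^N$ be the queue length. Then $K^N=A^N-R^N-Q^N$, and $A^N$ is steady at rate $b\mu$. Lemma 4 with $c(s)=s$ shows that every limiting profile has $\langle1,\sigma\rangle=b$, and that
$$
\limsup_N\limsup_T\ \mathbb ER^N(T)/(NT)=0 .
$$
It remains to prove $\|Q^N/N\|=0$.

A customer's offered wait is the time that the customer would wait if infinitely patient. Under first-come, first-served non-idling service, the arrival time and offered wait are independent of that customer's patience. A customer whose offered wait exceeds $\epsilon$ thus abandons within time $\epsilon$ with probability $G^r(\epsilon)$, and waits at most $1/\theta$ in expectation. All other customers wait at most $\epsilon$. Summing over the arrivals up to $T$ gives
$$
\int_0^T\mathbb EQ^N(t)\,dt\le\epsilon\lambda^NT+\frac{\mathbb ER^N(T+\epsilon)}{\theta\,G^r(\epsilon)} .
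$$
Hence $\|Q^N/N\|\le\epsilon\lambda$ for every $\epsilon>0$. ∎

## Appendix B. Extension: Slowdown

Theorem 1 shows that thinning with the right routing can replace deliberate rest. This can fail when utilization affects speed. Slowdown is known to produce bistability in Markovian queues [5, 10], and [4] models an aggregate overwork effect. Here we show that, for patient customers, the exhausted regime dominates under every routing rule.

Let $S_j$ now be an amount of work, processed at speed $v(U_i(t))$. The function $v:[0,1]\to(0,1]$ is continuous and non-increasing. *Throughput* means the long-run expected number of starts per server per unit time.

We first record what rest can achieve. A server that starts at level $x$ and does $s$ units of work reaches the level $y(x,s)$, where $\partial_sy=\alpha(1-y)/v(y)$ and $y(x,0)=x$. The job and the rest back to $x$ together take
$$
c(s)=\int_0^s\frac{du}{y(x,u)\,v(y(x,u))}.
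$$
A lower starting level increases neither the duration of the job nor its final level. The proof of Lemma 4 uses only conditions (a) and (b), so it still applies. Admitting everyone and using the threshold $x$ thus gives asymptotic throughput at least $\min\{\lambda,\kappa(x)\}$, where $\kappa(x)=1/\mathbb Ec(S)$. By dominated convergence, $\kappa(x)\to\mu xv(x)$ as $\alpha\downarrow0$. This limit can be an arbitrarily large multiple of $\mu v(1)$.

**Theorem 5 (Collapse under Thinning).** *Suppose that arrivals are Poisson. For every $k>\mu v(1)$, there is a $w<\infty$, depending only on $k$, $\alpha$, $v$ and $G^s$, with the following property. Let arrivals be admitted independently with a fixed probability $p$ such that $p\lambda\bar G^r(w)>k$. Then, under non-idling service and any admissible routing, throughput tends to $\mu v(1)$ as $N\to\infty$.*

If $p$ violates the condition, the limiting admitted rate is at most $k/\bar G^r(w)$. So no fixed $p$ achieves a limiting throughput above $k/\bar G^r(w)$. Whenever $\min\{\lambda,\kappa(x)\}>\mu v(1)$, rest therefore beats every such thinning policy for sufficiently patient customers. The theorem does not concern state-dependent admission control.

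*Proof.* We compare the probabilities of entering and of leaving a long period in which all servers are busy.

Choose $v_1>v(1)$ and $s_0<\infty$ with $k\,\mathbb E[S\wedge s_0]>v_1$. Then choose $\vartheta>0$ so small that
$$
\epsilon:=k\big(1-\mathbb Ee^{-\vartheta(S\wedge s_0)}\big)-\vartheta v_1>0 .
$$
Choose $t_0$ with $v(1-e^{-\alpha t_0})\le v_1$. A server that is busy throughout an interval of length $s$ does at most $t_0+v_1s$ work in it. Put $d_0=s_0+t_0+1$.

Let $q>0$ be the probability that a Poisson$(k)$ sum of independent copies of $S\wedge s_0$ is at least $d_0+1+v_1$. Define $h$ and $w$ by
$$
\epsilon h=\vartheta d_0+\log(1/q)+1,\qquad w=2h+1 .
$$

For large $N$, independent thinning of the admitted customers with patience above $w$ gives a Poisson stream $A$ of rate $kN$. For $u\ge s$, set
$$
\zeta_s(u)=\sum_{l=1}^{A(s,u]}\big(S_{K^N(s)+l}\wedge s_0\big)-Nv_1(u-s).
$$
The future arrivals, the unused service requirements and the history up to $s$ are independent. So $\zeta_s$ is a compound Poisson process with drift, independent of that history. The process
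$$
\exp\{-\vartheta\zeta_s(u)+\epsilon N(u-s)\},\qquad u\ge s, \tag{11}
$$
is a martingale with mean one.

Call a time *saturated* if all servers are busy. Suppose that $u\in(s,s+w]$ is unsaturated, while every time in $[s+1,u)$ is saturated. The queue is empty at $u$, so all customers counted by $A(s,u]$ have started service. All but at most $N$ of the jobs started in $(s,u]$ have finished. The work done in that interval is at most $N(1+t_0+v_1(u-s))$. Therefore
$$
\zeta_s(u)\le Nd_0. \tag{12}
$$

For $t\ge h$, let $\mathcal B_t$ be the event that all of $[t-h,t]$ is saturated. On $\mathcal B_t\setminus\mathcal B_{t+h+1}$, inequality (12) holds with $s=t-h$ at the first unsaturated time $u>t$. The maximal inequality for (11) gives
$$
\mathbb P(\mathcal B_t\setminus\mathcal B_{t+h+1})\le e^{-N(\epsilon h-\vartheta d_0)}=q^Ne^{-N}.
$$

On the other hand, (12) with $s=t$ shows that $\mathcal B_{t+h+1}$ occurs if $\zeta_t(u)>Nd_0$ for all $u\ge t+1$. The variable $\zeta_t(t+1)$ is distributed as a sum of $N$ i.i.d. terms, each at least $d_0+1$ with probability $q$. By (11), the probability that $\zeta_t$ later falls $N$ below $\zeta_t(t+1)$ is at most $e^{-\vartheta N}$. Independence from the past gives
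$$
\mathbb P(\mathcal B_{t+h+1}\setminus\mathcal B_t)\ge\mathbb P(\mathcal B_t^c)\,q^N(1-e^{-\vartheta N}).
$$

The left sides of the last two displays differ by $\mathbb P(\mathcal B_{t+h+1})-\mathbb P(\mathcal B_t)$, whose long-run average is zero. Hence
$$
\limsup_{T\to\infty}\frac1T\int_h^T\mathbb P(\mathcal B^c_t)\,dt\le\frac{e^{-N}}{1-e^{-\vartheta N}} .
$$
The long-run means of $Z_i$, and so of $U_i$, tend to one uniformly in $i$. By continuity of $v$, the work rate per server tends to $v(1)$. As in the proof of Lemma 1, the expected work done by time $T$ is $\mathbb EK^N(T)/\mu+o(T)$. Throughput therefore tends to $\mu v(1)$. ∎
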